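\documentclass[12pt,a4paper]{article}
\usepackage{a4wide}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,natbib}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\I}{\mathrm{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcounter{step}

\begin{document}

\title{What paired differences reveal about marginal homogeneity in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Paired data are often reduced to their differences. In finite dimensions, marginal homogeneity forces a bounded difference to be centered and imposes nothing else. We determine when this remains true in a separable Hilbert space. Given a bounded closed set, every distribution on it becomes, after centering, the distribution of a difference of two identically distributed random variables if and only if the Kolmogorov widths of the set are square summable. Up to universal constants, the sum of the squared widths is the marginal variance needed in the worst case. The proof rests on a new rearrangement theorem of Steinitz type, which bounds the mean square of the partial sums by the same quantity. Under a bound on the marginal variance, this quantity decides, up to the same constants, whether tests based on differences can detect more than a shift in the mean. For H\"older balls in $L^2$ the critical exponent is $1/2$. With a view to stock market returns, we also show that a compound Poisson process with nonzero drift is never a difference of two identically distributed square integrable curves.
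\end{abstract}

\section{Introduction}

The first step in the analysis of paired observations is usually a subtraction. The paired $t$-test, the sign test and the signed rank test use only the differences within pairs, and the same reduction is common for functional data, see \cite{mar}. It removes every effect shared by the two members of a pair. If the members are exchangeable, their difference is symmetric, and symmetry can be tested; \cite{law} use this idea with kernel methods. Often, however, the hypothesis of interest is only that the two marginal distributions agree. \cite{gai} studied this hypothesis on the real line, and \cite{dg} developed a consistent Cram\'er-von-Mises type test for it in separable Hilbert spaces. They stress that marginal homogeneity does not imply exchangeability, and their test works with the full pairs. This raises the question of what marginal homogeneity does imply for the differences. On the real line the answer is classical. An integrable difference of identically distributed variables is centered, see \cite{sim}. Conversely, every bounded centered variable is such a difference by a theorem of \cite{kwa}, for which \cite{bbs} gave a full proof. \cite{bbbs} extended the converse to finite-dimensional spaces, with a constant that depends on the dimension.

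\medskip
In this paper, we answer the question for bounded sets of differences in a separable Hilbert space. Let $K$ be bounded and closed, and let $W(K)$ be the sum of its squared Kolmogorov widths. If $W(K)$ is finite, every distribution on $K$ is, after centering, the distribution of the difference of a marginally homogeneous pair, and a marginal variance of order $W(K)$ suffices. This order cannot be improved for any $K$. If $W(K)$ is infinite, some centered distribution cannot arise at all, even from pairs without moments. Thus differences of sufficiently regular curves carry no information on marginal homogeneity beyond their mean, whereas differences of rougher curves can refute it. Two consequences follow. The first describes the power of tests based on differences when the null hypothesis includes a bound on the marginal variance. The second identifies the sets $K$ on which every distribution can be sampled, with dependence, so that the sample mean has root mean squared error of order $1/n$. This is the rate sought in kernel herding, see \cite{che}; \cite{bac} and \cite{gru} describe the difficulties in infinite dimensions.

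\medskip
The main work is a rearrangement theorem. \cite{ste} proved that vectors of norm at most one and sum zero in $\R^d$ can be ordered so that all partial sums are bounded in terms of $d$ alone. For the Euclidean norm, \cite{ban12} obtained the order $\sqrt d+\sqrt{\log N}$ for $N$ vectors, \cite{dut} gave a nearly matching algorithm, and \cite{oai} recently established the optimal order $\sqrt d$. In infinite dimensions, \cite{ban90} worked with ellipsoids. The subgaussian signs of \cite{krr} and the transference argument of \cite{cho} can be combined to treat, in mean square, sets contained in an ellipsoid with square summable semi-axes. That condition is not necessary, as Section \ref{sec:ex} shows. We prove that the mean square of the partial sums can be made of order $W(K)$, and that this is the correct order for every $K$. To our knowledge, no such two-sided bound was known for general sets. Our bound concerns the mean square and not the maximum, so it does not contain the theorem of \cite{oai}.

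\medskip
Section \ref{sec:model} introduces the setting and states the general results. Section \ref{sec:ex} evaluates the criterion for several classes of curves. In Section \ref{sec:stock} we turn to the spread between two stock market returns, and we decide exactly which compound Poisson spreads with drift and integrable jumps are compatible with marginal homogeneity. All proofs are collected in the Appendix.

\section{Differences under marginal homogeneity in Hilbert spaces}\label{sec:model}

Let $H$ be a real separable Hilbert space. We observe independent and identically distributed pairs
\begin{align*}
X_j=(X_{j,1},X_{j,2}),\quad j=1,\dots,n,
\end{align*}
with values in $H\times H$, and we write $D_j=X_{j,1}-X_{j,2}$. The dependence within a pair is arbitrary. The hypothesis of marginal homogeneity is
\begin{align*}
\mathcal H:\ P^{X_{1,1}}=P^{X_{1,2}}.
\end{align*}
A pair $(Y_1,Y_2)$ with equal marginal distributions is called \emph{homogeneous}. A distribution $\nu$ on $H$ is called \emph{compatible} if $Y_1-Y_2\sim\nu$ for some homogeneous pair. No moments of $Y_1$ are required here. We put $\Var(Y)=\inf_{a\in H}\E\|Y-a\|^2\in[0,\infty]$.

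Every symmetric distribution is compatible, because we may take $(D/2,-D/2)$. A compatible distribution with a finite first moment is centered. To describe what lies in between, fix a nonempty, bounded and closed set $K\subset H$ and consider
\begin{align*}
\mathcal M(K)=\bigl\{P^{\xi-\E\xi};\ \xi\text{ is a random variable with values in }K\bigr\}.
\end{align*}
In particular, $\mathcal M(K)$ contains all centered distributions on $K$. The Kolmogorov widths of $K$ and the sum of their squares are
\begin{align}\label{eq:W}
d_k(K)=\inf_{A}\,\sup_{v\in K}\dist(v,A),\qquad W(K)=\sum_{k=0}^\infty d_k(K)^2,
\end{align}
where $A$ runs through the affine subspaces of dimension at most $k$.

\subsection{Characterization by Kolmogorov widths}

Throughout, $C_0$ denotes one universal constant. It is large, and we make no attempt to optimize it.

\begin{theorem}\label{th:main}
Let $K\subset H$ be nonempty, bounded and closed.
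\begin{enumerate}
\item[(a)] If $W(K)<\infty$, then for every $\nu\in\mathcal M(K)$ there is a homogeneous pair $(Y_1,Y_2)$ with $Y_1-Y_2\sim\nu$ and $\Var(Y_1)\le C_0W(K)$.
\item[(b)] There is a discrete $\nu\in\mathcal M(K)$ such that every homogeneous pair with $Y_1-Y_2\sim\nu$ satisfies $\Var(Y_1)\ge W(K)/106$. If $W(K)=\infty$, this $\nu$ is not compatible.
\end{enumerate}
In particular, all members of $\mathcal M(K)$ are compatible if and only if $W(K)<\infty$.
\end{theorem}

The criterion concerns the set $K$, and individual distributions on a rough set may well be compatible. The probabilities of the atoms in (b) can be chosen to decrease as fast as we please. Hence no rate of decay of the eigenvalues of the covariance operator guarantees compatibility, even for bounded differences.

Suppose that $N$ vectors sum to zero. Arrange them in some order and let $Y_2$ and $Y_1$ be the partial sums just before and just after a uniformly chosen summand. This pair is homogeneous, and its difference has the empirical distribution of the vectors. Part (a) therefore reduces to the following result.

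\begin{theorem}\label{th:order}
Let $v_1,\dots,v_N\in K$, with repetitions allowed, and let $\bar v$ be their mean. There is a permutation $\pi$ of $\{1,\dots,N\}$ such that
\begin{align}\label{eq:order}
\frac1N\sum_{m=1}^N\Bigl\|\sum_{j=1}^m\bigl(v_{\pi(j)}-\bar v\bigr)\Bigr\|^2\le C_0\sum_{k=0}^{N-1}d_k(K)^2 .
\end{align}
No bound that is valid for all finite families in $K$ can be smaller than $W(K)/106$.
\end{theorem}

The permutation is built by placing the vectors at random into finer and finer cells of a circle. The placement probabilities are biased so as to cancel the errors left by the previous stage. An error survives only in directions that few vectors of a cell can represent. Each such vector soon leaves the neighborhood of any fixed point of the circle, and so the surviving errors are summable over the stages.

We now turn to testing. For $R>0$, let $\mathcal H_R$ be the hypothesis that $\mathcal H$ holds and $\Var(X_{1,1})\le R^2$. A \emph{difference test} is a measurable function $\varphi_n(D_1,\dots,D_n)$ with values in $[0,1]$. It has level $\alpha\in(0,1)$ for $\mathcal H_R$ if $\E[\varphi_n]\le\alpha$ under every distribution in $\mathcal H_R$.

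\begin{theorem}\label{th:test}
\begin{enumerate}
\item[(a)] Let $R^2\ge C_0W(K)$. For every $n$, every difference test of level $\alpha$ for $\mathcal H_R$ satisfies $\E[\varphi_n]\le\alpha$ whenever $P^{D_1}\in\mathcal M(K)$.
\item[(b)] Let $0<R^2<W(K)/106$. There is an alternative to $\mathcal H$ with equal marginal means, marginal variances at most $R^2$ and $P^{D_1}\in\mathcal M(K)$, and there are difference tests of level $\alpha$ for $\mathcal H_R$ at every $n$ whose power against this alternative tends to one.
\end{enumerate}
\end{theorem}

In case (a), the observations themselves are needed to detect any violation of $\mathcal H$ with $P^{D_1}\in\mathcal M(K)$. If $W(K)=\infty$, case (b) applies however large $R$ is. The tests in (b) are tailored to the alternative, and we do not propose them as omnibus procedures.

Finally, a homogeneous pair is one step of a stationary Markov chain, and the increments of such a chain have telescoping sums. This leads to a characterization of the sampling rate $1/n$.

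\begin{theorem}\label{th:sample}
If $W(K)<\infty$, then for every distribution $\mu$ on $K$ there is a stationary sequence $\xi_1,\xi_2,\dots$ with marginal distribution $\mu$ such that
\begin{align}\label{eq:sample}
\E\Bigl\|\frac1n\sum_{j=1}^n\xi_j-\E\xi_1\Bigr\|^2\le\frac{4C_0W(K)}{n^2}\quad\text{for all }n.
\end{align}
If $W(K)=\infty$, there is a distribution $\mu$ on $K$ such that the left-hand side is not $O(n^{-2})$ for any sequence whose members all have distribution $\mu$.
\end{theorem}

If $K$ consists of the sections of a continuous kernel on a compact metric space, the norm in \eqref{eq:sample} is the maximum mean discrepancy between the sample and its target.

\section{Examples}\label{sec:ex}

Upper bounds for the widths come from explicit subspaces. For lower bounds, let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the covariance operator of any random variable in $K$. The optimality of principal components gives
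\begin{align}\label{eq:pca}
d_k(K)^2\ge\sum_{j>k}\lambda_j .
\end{align}
Table \ref{tab} lists four classes, the last two in $H=L^2[0,T]$.

\begin{table}[htb]
\caption{\label{tab}Widths and compatibility.}
\begin{center}
\begin{tabular}{@{}lll@{}}
$K$ & order of $d_k(K)$ & all of $\mathcal M(K)$ compatible\\
\hline
unit ball of $\R^d$ & $\I_{k<d}$ & always\\
ellipsoid, semi-axes $a_1\ge a_2\ge\dots$ & $a_{k+1}$ & if and only if $\sum_ka_k^2<\infty$\\
H\"older ball $K^s$, $0<s\le1$ & $k^{-s}$ & if and only if $s>1/2$\\
steps $\{\I_{[u,T]};\ u\in[0,T]\}$ & $k^{-1/2}$ & no
\end{tabular}
\end{center}
\end{table}

The widths of ellipsoids are classical, see \cite{pin}. The set $K^s$ consists of the functions with $f(0)=0$ and $|f(t)-f(u)|\le|t-u|^s$. In the last two rows, the upper bounds follow from approximation by functions that are constant on $k$ equal intervals. For the lower bound in the third row, apply \eqref{eq:pca} to a sum of $2k$ disjoint hat functions with independent random signs, widths of order $1/k$ and heights of order $k^{-s}$. In the fourth row, take a uniformly distributed $u$, for which $\lambda_j=T/(\pi j)^2$. For $N\ge2$ step functions, the right-hand side of \eqref{eq:order} is of order $\log N$, although their span can have dimension $N$.

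Ellipsoids do not explain the whole criterion. Take orthogonal subspaces $H_j$ of dimension $2^j$, $j\ge1$, and let
\begin{align*}
K=\Bigl\{\sum_{j\ge1}j^{-1}2^{-j/2}u_j;\ u_j\in H_j,\ \|u_j\|\le1\Bigr\}.
\end{align*}
Then $d_k(K)^2\le2^{1-j}j^{-2}$ for $k\ge2^j$, so $W(K)<\infty$. If $K$ were contained in an ellipsoid with semi-axes $a_k$, the Cauchy-Schwarz inequality for Hilbert-Schmidt operators would give $\sum_k\lambda_k^{1/2}\le(\sum_ka_k^2)^{1/2}$ for every random variable in $K$. For independent $u_j$, uniform on the unit spheres, the left-hand side is $\sum_j1/j=\infty$. Thus $K$ lies in no ellipsoid with square summable semi-axes.

\section{Applications to stock market returns}\label{sec:stock}

In the application of \cite{dg}, the curves $X_{j,1}$ and $X_{j,2}$ in $H=L^2[0,T]$ are the log-returns of two indices during the $j$-th period. The difference $D_j$ is then the spread. If both indices are expressed in terms of a new num\'eraire, the same curve is added to both members of a pair. The tests that are invariant under all such additions are exactly the difference tests. Moreover, the distribution of the spread is compatible if and only if some common random curve can be added so that the pair becomes homogeneous. To see this, couple the given pair with a homogeneous pair so that their differences agree.

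By Theorem \ref{th:main}, such a common curve exists for every centered spread in a H\"older ball of exponent $s>1/2$. For $s\le1/2$ it need not exist. Now suppose that prices are recorded at $p\ge4$ equally spaced times in each period and interpolated linearly. Let $K^s_p$ consist of the members of $K^s$ that are linear between these times. Its widths vanish for $k\ge p$, and the arguments of Section \ref{sec:ex}, with hat functions adapted to the grid, give the order $k^{-s}$ for $1\le k\le p/4$. Hence $W(K^s_p)$ is of order
\begin{align*}
1\quad(s>1/2),\qquad\log p\quad(s=1/2),\qquad p^{1-2s}\quad(s<1/2).
\end{align*}
For fixed $R$ and $s\le1/2$, Theorem \ref{th:test}(b) therefore applies once the grid is fine enough.

The distribution in Theorem \ref{th:main}(b) is constructed for the purpose. The obstruction also appears in a standard model for jumps. Let $(N(t))_{t\ge0}$ be a Poisson process with rate $\kappa>0$, let $J_1,J_2,\dots$ be independent and identically distributed integrable jumps, independent of it, and let
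\begin{align}\label{eq:cp}
D(t)=bt+\sum_{l=1}^{N(t)}J_l,\quad t\in[0,T].
\end{align}

\begin{theorem}\label{th:cp}
The distribution of \eqref{eq:cp} on $L^2[0,T]$ is compatible if and only if $b=0$ and $\E J_1=0$.
\end{theorem}

The spread is centered as soon as $b=-\kappa\E J_1$. Thus, if a spread of this form has jumps with nonzero mean that are compensated by a drift, no choice of num\'eraire can make the two returns identically distributed.

\appendix

\section{Proofs}

We obtain Theorem \ref{th:order} from a version on a discrete circle. The letter $C$ stands for universal constants that may change from line to line. Until the proof of Theorem \ref{th:order}, we fix vectors $v_1,\dots,v_N$ and replace $H$ by their span. Let
\begin{align*}
\delta_k=\inf_V\max_l\dist(v_l,V),\qquad W_0=\sum_{k\ge0}\delta_k^2,\qquad v=\sum_{l=1}^Nv_l,
\end{align*}
where $V$ runs through the \emph{linear} subspaces of dimension at most $k$. For $B\subset\{1,\dots,N\}$ put
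\begin{align*}
M_B=\sum_{l\in B}v_l\otimes v_l,\qquad Z_B=\Bigl\{\sum_{l\in B}a_lv_l;\ |a_l|\le1\Bigr\},\qquad h_B(\theta)=\sum_{l\in B}|\langle\theta,v_l\rangle| .
\end{align*}
Then $h_B$ is the support function of $Z_B$. For $l\in B$ define
\begin{align*}
\lambda(l,B)=\int_0^\infty\bigl\langle v_l,(M_B+s)^{-1}v_l\bigr\rangle^3\,\mathrm ds,\qquad\Lambda(B)=\sum_{l\in B}\lambda(l,B).
\end{align*}
The inner product in the integral is known as a ridge leverage score. It lies in $[0,1]$, and it decreases when $s$ or $B$ increases. We also use that a compact convex set $L$ with support function $h_L$ satisfies
\begin{align}\label{eq:dual}
\dist^2(y,L)=\sup_{\theta\in H}\bigl\{2\langle\theta,y\rangle-\|\theta\|^2-2h_L(\theta)\bigr\}.
\end{align}
In particular, $\dist^2(\cdot,L)$ is convex. The symbol $\preceq$ denotes the order of self-adjoint operators, and $A_+$ is the positive part of $A$.

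\begin{theorem}\label{th:circle}
For all sufficiently large $r$ and $m=3^r$, there are a partition $(B_b)_{b\in\Z/m\Z}$ of $\{1,\dots,N\}$, with empty cells allowed, and a map $S:\Z/m\Z\to H$ such that
\begin{align}\label{eq:circle}
S(b)-S(b-1)=\sum_{l\in B_b}v_l-\frac vm\quad\text{for all }b,\qquad\frac1m\sum_b\|S(b)\|^2\le CW_0 .
\end{align}
\end{theorem}

\noindent\textbf{Proof} We may assume $W_0>0$. At stage $r$, each index $l$ has a random position $p_r(l)\in\Z/3^r\Z$. We write $B_{r,b}=\{l;\ p_r(l)=b\}$, and $Z_{r,b}$ and $h_{r,b}$ for the associated set and support function. We maintain a map $S_r$ with
\begin{align}\label{eq:incr}
S_r(b)-S_r(b-1)=\sum_{l\in B_{r,b}}v_l-3^{-r}v .
\end{align}
At stage $0$ there is one cell, and $S_0=0$. Let $\eta=1/24$ and $(\gamma_0,\gamma_1,\gamma_2)=(1/6,1/2,5/6)$. We pass from stage $r$ to stage $r+1$ as follows. In expectation and without the correction in Step 2, this is a ternary form of the corner cutting of \cite{cha}.

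\begin{list}{\textsc{Step} \arabic{step}.}{\usecounter{step}\setlength{\leftmargin}{4.5em}\setlength{\labelwidth}{4em}}
\item For each $b$ and $j\in\{0,1,2\}$, put $c=3b+j$ and $y(c)=(1-\gamma_j)S_r(b-1)+\gamma_jS_r(b)$.
\item Write the point of $2\eta Z_{r,b}$ nearest to $y(c)$ as $-\sum_{l\in B_{r,b}}a_{l,j}v_l$ with $|a_{l,j}|\le2\eta$. Put $x(c)=y(c)+\sum_{l\in B_{r,b}}a_{l,j}v_l$.
\item Given the past, draw independent digits $\omega_l\in\{0,1,2,3\}$ with $P(\omega_l\le j)=\gamma_j+a_{l,j}$ for $j=0,1,2$. Each digit has probability at least $1/12$.
\item Put $p_{r+1}(l)=3p_r(l)+\omega_l$ and
\[
S_{r+1}(3b+j)=S_r(b-1)+\sum_{l\in B_{r,b}}\I_{\omega_l\le j}\,v_l-\gamma_j3^{-r}v .
\]
\end{list}

We check \eqref{eq:incr} at stage $r+1$. For the cells $3b+1$ and $3b+2$ it is immediate. For the cell $3b$, it gives at stage $r$ that
\begin{align*}
S_{r+1}(3b)-S_{r+1}(3b-1)=\sum_{l\in B_{r,b-1}}\I_{\omega_l=3}\,v_l+\sum_{l\in B_{r,b}}\I_{\omega_l=0}\,v_l-3^{-r-1}v,
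\end{align*}
as required. Using \eqref{eq:incr} once more, we obtain for $c=3b+j$
\begin{align}\label{eq:xe}
S_{r+1}(c)=x(c)+e(c),\qquad e(c)=\sum_{l\in B_{r,b}}\bigl(\I_{\omega_l\le j}-\gamma_j-a_{l,j}\bigr)v_l .
\end{align}
Here $x(c)$ is determined by stage $r$, and $e(c)$ is conditionally centered.

We measure the part of $S_r$ that the adjacent cells cannot correct, and the average of $\Lambda$ over the cells:
\begin{align*}
U_r&=\frac1{2\cdot3^r}\sum_b\E\bigl[\dist^2(S_r(b-1),\eta Z_{r,b})+\dist^2(S_r(b),\eta Z_{r,b})\bigr],\\
L_r&=\frac1{3^r}\sum_b\E\,\Lambda(B_{r,b}).
\end{align*}
Our first aim is
\begin{align}\label{eq:rec}
U_{r+1}\le U_r+CL_r .
\end{align}
Fix $c=3b+j$, write $x,y,e$ for $x(c),y(c),e(c)$, and let $Q(c)=\|x\|^2+2\eta h_{r,b}(x)$. Since $y-x$ is the projection of $y$ onto $2\eta Z_{r,b}$, we have $\langle x,y-x\rangle=2\eta h_{r,b}(x)$. Taking $\theta=x$ in \eqref{eq:dual} and then using convexity, we find
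\begin{align*}
Q(c)\le\dist^2(y,\eta Z_{r,b})\le(1-\gamma_j)\dist^2(S_r(b-1),\eta Z_{r,b})+\gamma_j\dist^2(S_r(b),\eta Z_{r,b}).
\end{align*}
The $\gamma_j$ have mean $1/2$. Therefore
\begin{align}\label{eq:Q}
3^{-r-1}\sum_c\E\,Q(c)\le U_r .
\end{align}
Next let $i\in\{0,1\}$ and $F=\{l\in B_{r,b};\ \omega_l=j+i\}$. This set is contained in both $B_{r,b}$ and $B_{r+1,c+i}$. Let $z$ be the projection of $e$ onto $\eta Z_F$. Then $|\langle x,z\rangle|\le\eta h_{r,b}(x)$, and so
\begin{align*}
\dist^2(S_{r+1}(c),\eta Z_{r+1,c+i})\le\|x+e-z\|^2\le Q(c)+2\langle x,e\rangle+\dist^2(e,\eta Z_F).
\end{align*}
Given stage $r$, the middle term is centered. By Lemma \ref{lem:thin} below, the last term has conditional expectation at most $C\Lambda(B_{r,b})$. The average of the left-hand side over $c$ and $i$ has expectation $U_{r+1}$. Together with \eqref{eq:Q}, this proves \eqref{eq:rec}.

Our second aim is
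\begin{align}\label{eq:sumL}
\sum_{r\ge0}L_r\le CW_0 .
\end{align}
Lemma \ref{lem:lev} below and the monotonicity of $\lambda$ give $L_0\le CW_0$. For $r\ge1$, attach to the cell $b$ the arc $3^{-r}[b,b+3/2)$ of the circle $\R/\Z$. For $t\in\R/\Z$, let $A_r(t)$ be the set of indices whose cell at stage $r$ has an arc containing $t$. The arcs of the cells $3b,\dots,3b+3$ lie in the arc of $b$, and those of $3b$ and $3b+3$ are disjoint. Consequently, $A_{r+1}(t)\subset A_r(t)$, and each $l\in A_r(t)$ is missing from $A_{r+1}(t)$ with conditional probability at least $1/12$. Moreover, $A_r(t)=B_{r,b}$ for $t\in3^{-r}(b+1/2,b+1)$. It follows that
\begin{align*}
L_r\le2\int_0^1\E\,\Lambda(A_r(t))\,\mathrm dt\le24\int_0^1\E\sum_{l\in A_r(t)\setminus A_{r+1}(t)}\lambda(l,A_r(t))\,\mathrm dt .
\end{align*}
Fix $t$, a realization and a last stage $r_0$. List the indices by starting with $A_{r_0+1}(t)$, continuing with $A_{r_0}(t)\setminus A_{r_0+1}(t)$, and so on. If $l\in A_r(t)\setminus A_{r+1}(t)$, then $l$ and all its predecessors belong to $A_r(t)$. Monotonicity of $\lambda$ and Lemma \ref{lem:lev}, applied to this list, show that
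\begin{align*}
\sum_{r=1}^{r_0}\ \sum_{l\in A_r(t)\setminus A_{r+1}(t)}\lambda(l,A_r(t))\le CW_0 .
\end{align*}
This proves \eqref{eq:sumL}.

Since $U_0=0$, we conclude that $U_r\le CW_0$ for all $r$. By \eqref{eq:xe} and \eqref{eq:Q},
\begin{align*}
3^{-r-1}\sum_c\E\|S_{r+1}(c)\|^2\le U_r+3^{-r}\sum_{l=1}^N\|v_l\|^2 .
\end{align*}
For large $r$ the right-hand side is at most $CW_0$, so some realization satisfies \eqref{eq:circle}.\hfill$\square$

\medskip
The determinant argument in the next proof is familiar from the elliptical potential lemma of linear bandits, see \cite{abb}.

\begin{lemma}\label{lem:lev}
For every ordering of the vectors, $\sum_{l=1}^N\lambda(l,\{1,\dots,l\})\le CW_0$.
\end{lemma}

\noindent\textbf{Proof} Put $\tau_l(s)=\langle v_l,(M_{\{1,\dots,l\}}+s)^{-1}v_l\rangle$. For $\beta\in(0,1)$, let $s_l(\beta)$ be the length of the interval $\{s>0;\ \tau_l(s)>\beta\}$. The sum in question equals
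\begin{align}\label{eq:layer}
\int_0^13\beta^2\sum_ls_l(\beta)\,\mathrm d\beta .
\end{align}
Fix $\beta$ and let $s_{(1)}\ge s_{(2)}\ge\dots$ be the ordered values of $s_l(\beta)$. Suppose that $s=s_{(m)}>0$, and let $B$ consist of $m$ indices with $s_l(\beta)\ge s$. For $l\in B$, the matrix determinant lemma yields
\begin{align*}
\frac{\det(M_{B\cap[1,l-1]}+s)}{\det(M_{B\cap[1,l]}+s)}=1-\bigl\langle v_l,(M_{B\cap[1,l]}+s)^{-1}v_l\bigr\rangle\le1-\tau_l(s)\le e^{-\beta}.
\end{align*}
Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $M_B$, of which at most $m$ are nonzero. Multiplying over $l\in B$ gives
\begin{align*}
m\beta\le\sum_{j\le m}\log(1+\mu_j/s)\le\frac52\sum_{j\le m}(\mu_j/s)^{2/5}.
\end{align*}
By the variational characterization of eigenvalues, $\sum_{j>k}\mu_j\le m\delta_k^2$. The choice $k=\lfloor j/2\rfloor$ shows that $\mu_j\le2mb_j$ with $b_j=\delta_{\lfloor j/2\rfloor}^2/j$. H\"older's inequality gives
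\begin{align*}
\Bigl(\sum_{j\le m}b_j^{2/5}\Bigr)^{5/2}\le\Bigl(\sum_{j\le m}j^{-5/6}\Bigr)^{3/2}\sum_{j\le m}j^{5/4}b_j\le Cm^{1/4}\sum_{j\le m}j^{5/4}b_j .
\end{align*}
Combining these bounds, we obtain
\begin{align*}
s_{(m)}\le C\beta^{-5/2}m^{-5/4}\sum_{j\le m}j^{5/4}b_j .
\end{align*}
Since $\sum_{m\ge j}m^{-5/4}\le5j^{-1/4}$ and $\sum_jjb_j\le2W_0$, it follows that $\sum_ms_{(m)}\le C\beta^{-5/2}W_0$. The integral \eqref{eq:layer} is therefore at most $CW_0$.\hfill$\square$

\medskip
The next lemma approximates a Gaussian sum by a sum with small coefficients. Its truncation step is related to the construction of Kashin representations by \cite{lyu}.

\begin{lemma}\label{lem:gauss}
Let $\rho\in(0,1]$, and let $G$ be a centered Gaussian vector with covariance $M_B$. Then $\E\dist^2(G,\rho Z_B)\le C(\rho)\Lambda(B)$, where $C(\rho)$ depends only on $\rho$.
\end{lemma}

\noindent\textbf{Proof} Write $M=M_B$. We begin with two auxiliary bounds.

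First, let $a_l$, $l\in B$, be independent and centered with $|a_l|\le a$, and put $\Delta=\sum_la_l\,v_l\otimes v_l$. We claim that
\begin{align}\label{eq:matrix}
\E\tr(\Delta-M/8)_+\le Ca^4\Lambda(B).
\end{align}
For $s>0$, let $u_l=(M+s)^{-1/2}v_l$ and $\Delta_s=\sum_la_l\,u_l\otimes u_l$. By Sylvester's law of inertia, $\Delta-M/8$ has as many eigenvalues above $s/8$ as $\Delta_s$ has above $1/8$. This number is at most $8^4\tr\Delta_s^4$. Only terms with paired indices contribute to $\E\tr\Delta_s^4$. Hence
\begin{align*}
\E\tr\Delta_s^4\le3a^4\sum_{l,m}\|u_l\|^2\|u_m\|^2\langle u_l,u_m\rangle^2\le3a^4\sum_{l,m}\|u_l\|^4\langle u_l,u_m\rangle^2\le3a^4\sum_l\|u_l\|^6 .
\end{align*}
Here we used $2xy\le x^2+y^2$ with symmetry, and then the fact that $\sum_mu_m\otimes u_m$ is bounded by the identity. Integration over $s$ proves \eqref{eq:matrix}.

Second, let $G_A$ denote a centered Gaussian vector with covariance $A$, and write $\|\cdot\|_2$ for the norm in $L^2(P)$. For a compact convex set $L$,
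\begin{align}\label{eq:compare}
\|\dist(G_A,L)\|_2\le\|\dist(G_{A'},L)\|_2+\bigl(\tr(A-A')_+\bigr)^{1/2}.
\end{align}
Indeed, $A\preceq A'+(A-A')_+$. By Jensen's inequality we may replace $G_A$ by the sum of independent copies of $G_{A'}$ and $G_{(A-A')_+}$, and the distance is $1$-Lipschitz.

Now put $\Gamma=\|\dist(G,\rho Z_B)\|_2<\infty$ and $q=\rho^2/32$. Independently of $G$, let $F$ contain each index of $B$ independently with probability $q$, and let
\begin{align*}
L_F=\frac\rho2Z_B+\frac\rho{2q}Z_F .
\end{align*}
The support function of $L_F$ has expectation $\rho h_B$. Thus \eqref{eq:dual} gives $\Gamma\le\|\dist(G,L_F)\|_2$. Let $g_l$ be independent standard normal variables, independent of $F$. We apply \eqref{eq:compare} conditionally on $F$ and then Minkowski's inequality, and obtain
\begin{align}\label{eq:first}
\Gamma\le\Bigl\|\dist\Bigl(\sqrt{2/q}\sum_{l\in F}g_lv_l,\ L_F\Bigr)\Bigr\|_2+E_1^{1/2},\qquad E_1=\E\tr\Bigl(M-\frac2qM_F\Bigr)_+ .
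\end{align}
Clip each $g_l$ to $[-2,2]$ and let $g_l'$ be the remainder. Since $2\sqrt{2/q}=\rho/(2q)$, the clipped sum lies in $\frac\rho{2q}Z_F$. The distance in \eqref{eq:first} is therefore at most
\begin{align*}
\dist\Bigl(\sqrt{2/q}\sum_{l\in F'}g_l'v_l,\ \frac\rho2Z_B\Bigr),\qquad F'=\{l\in F;\ |g_l|>2\}.
\end{align*}
The set $F'$ contains each index independently with probability $q'\le q/16$. Given $F'$, the variables $g_l'$, $l\in F'$, are independent and symmetric. Their absolute values are stochastically smaller than that of a standard normal variable, because the normal tail function is log-concave. The mean of a convex function of $\sum_l\pm c_lv_l$ over independent fair signs is convex and even in each $c_l$, and hence nondecreasing in $|c_l|$. Thus the mean squared distance does not decrease if the $g_l'$ are replaced by independent standard normal variables. The sum is then conditionally Gaussian with covariance $(2/q)M_{F'}$. Applying \eqref{eq:compare} with $A'=M/4$, we arrive at
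\begin{align*}
\Gamma\le\Bigl\|\dist\Bigl(\frac G2,\frac\rho2Z_B\Bigr)\Bigr\|_2+E_1^{1/2}+E_2^{1/2},\qquad E_2=\E\tr\Bigl(\frac2qM_{F'}-\frac M4\Bigr)_+ .
\end{align*}
The first term equals $\Gamma/2$. The operators in $E_1$ and $E_2$ have expectations $-M$ and $(2q'/q-1/4)M$, both of which are $\preceq-M/8$. Their centered parts have the form $\Delta$ with $a=2/q$. Since $\tr(\cdot)_+$ is monotone, \eqref{eq:matrix} gives $E_1+E_2\le Cq^{-4}\Lambda(B)$. This proves the lemma.\hfill$\square$

\begin{lemma}\label{lem:thin}
Let $(\zeta_l,\chi_l)$, $l\in B$, be independent pairs with $|\zeta_l|\le1$, $\E\zeta_l=0$, $\chi_l\in\{0,1\}$ and $\E\chi_l\ge1/12$. The two members of a pair may be dependent. With $F=\{l;\ \chi_l=1\}$ and $\eta=1/24$,
\begin{align*}
\E\dist^2\Bigl(\sum_{l\in B}\zeta_lv_l,\ \eta Z_F\Bigr)\le C\Lambda(B).
\end{align*}
\end{lemma}

\noindent\textbf{Proof} Put $\phi_l(f)=\zeta_lf-\eta\chi_l|f|$, $f_l=\langle\theta,v_l\rangle$ and $\eta'=\eta/12$. Then $\E\phi_l(f)\le-\eta'|f|$. By \eqref{eq:dual}, the expectation in question is at most
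\begin{align*}
\E\sup_\theta\Bigl\{2\sum_l(\phi_l-\E\phi_l)(f_l)-\|\theta\|^2-2\eta'h_B(\theta)\Bigr\}.
\end{align*}
By Jensen's inequality and symmetry, we may replace $\phi_l-\E\phi_l$ by $\varepsilon_l\psi_l$. Here $\psi_l$ is the difference of $\phi_l$ and an independent copy, and the $\varepsilon_l$ are independent fair signs. Each $\psi_l$ is $4$-Lipschitz. For any function $A$ of $\theta$,
\begin{align*}
\sup_\theta\{A+2\psi_l(f_l)\}+\sup_\theta\{A-2\psi_l(f_l)\}\le\sup_\theta\{A+8f_l\}+\sup_\theta\{A-8f_l\},
\end{align*}
as is seen by writing each side as a supremum over two variables. This is the contraction argument of \cite{led}. Applying it to one index after another replaces $\psi_l(f_l)$ by $4f_l$. By \eqref{eq:dual}, the resulting bound is
\begin{align*}
\E\dist^2\Bigl(4\sum_l\varepsilon_lv_l,\ \eta'Z_B\Bigr)\le\E\dist^2\bigl(\sqrt{8\pi}\,G,\ \eta'Z_B\bigr),
\end{align*}
with $G$ as in Lemma \ref{lem:gauss}. The last step is Jensen's inequality, since a standard normal variable is a fair sign times an independent variable with mean $\sqrt{2/\pi}$. Lemma \ref{lem:gauss} with $\rho=\eta'/\sqrt{8\pi}$ completes the proof.\hfill$\square$

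\medskip
We now return to the original space $H$. The first of the following two lemmas permits passage to the limit.

\begin{lemma}\label{lem:limit}
Let $(Y_1^m,Y_2^m)$, $m\ge1$, be pairs with $\E\|Y_2^m\|^2\le R^2$. Suppose that the total variation distance between their two marginal distributions tends to zero, and that $Y_1^m-Y_2^m$ converges in distribution to $\nu$. Then there is a homogeneous pair with $Y_1-Y_2\sim\nu$ and $\E\|Y_1\|^2\le R^2$.
\end{lemma}

\noindent\textbf{Proof} Let $(e_i)$ be an orthonormal basis and define the compact operator $A$ by $Ae_i=e_i/i$. The pairs $(AY_2^m,\,Y_1^m-Y_2^m)$ are tight. Along a subsequence they converge in distribution to some $(Y,D)$ with $D\sim\nu$. The function $y\mapsto\sum_ii^2\langle y,e_i\rangle^2$ is lower semicontinuous, so its expectation at $Y$ is at most $R^2$. Hence $Y=AY_2$ for an $H$-valued $Y_2$ with $\E\|Y_2\|^2\le R^2$. Put $Y_1=Y_2+D$. Along the subsequence, $AY_i^m$ converges in distribution to $AY_i$ for $i=1,2$. Thus $AY_1$ and $AY_2$ have the same distribution. Since coordinates determine distributions, so do $Y_1$ and $Y_2$.\hfill$\square$

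\medskip
The second lemma is the source of all lower bounds. It exploits that a difference is almost confined to a shifted lattice in many orthogonal directions, an idea in the spirit of \cite{rot}.

\begin{lemma}\label{lem:lattice}
Let $(Y_1,Y_2)$ be homogeneous and let $(u_j)$ be a finite or infinite orthonormal sequence. Suppose that $\sigma_j>0$, $0<|m_j|\le1/2$ and
\begin{align*}
P\bigl(\langle Y_1-Y_2,u_j\rangle/\sigma_j\notin m_j+\Z\bigr)\le|m_j|/2\quad\text{for all }j.
\end{align*}
Then $\sum_j\sigma_j^2<\infty$ and $\Var(Y_1)\ge\frac3{8\pi^2}\sum_j\sigma_j^2$.
\end{lemma}

\noindent\textbf{Proof} Fix $a\in H$ and let $\phi_j=\E\exp(2\pi\mathrm i\langle Y_1-a,u_j\rangle/\sigma_j)$. The same value is obtained with $Y_2$ in place of $Y_1$. The two exponentials differ by the factor $e^{2\pi\mathrm im_j}$ outside an event of probability at most $|m_j|/2$. Therefore
\begin{align*}
4|m_j|\,|\phi_j|\le|1-e^{2\pi\mathrm im_j}|\,|\phi_j|\le|m_j|,
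\end{align*}
and $|\phi_j|\le1/4$. Since $1-\cos(2\pi y)\le2\min(\pi^2y^2,1)$, the variables
\begin{align*}
R_j=\min\bigl(\pi^2\langle Y_1-a,u_j\rangle^2,\ \sigma_j^2\bigr)
\end{align*}
satisfy $\E R_j\ge3\sigma_j^2/8$. Bessel's inequality gives $\sum_jR_j\le\pi^2\|Y_1-a\|^2$, and the variance bound follows. If $\sum_j\sigma_j^2$ were infinite, the ratios $\sum_{j\le m}R_j/\sum_{j\le m}\sigma_j^2$ would lie in $[0,1]$, tend to zero pointwise and have expectations at least $3/8$. This contradicts dominated convergence.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:order}} We prove \eqref{eq:order} here. The final assertion is shown at the end of the next proof. Replacing $K$ by $\{v_1,\dots,v_N\}$ does not increase the widths and makes them vanish for $k\ge N$. So it suffices to obtain the bound $CW(K)$.

Put $w_l=v_l-\bar v$ and $\delta=\max_l\|w_l\|$, and assume $\delta>0$. If all $v_l$ lie within distance $d$ of an affine subspace, so does $\bar v$. Then all $w_l$ lie within distance $2d$ of the parallel linear subspace. In particular, $\delta\le2d_0(K)$. The vectors $(w_l,\delta)\in H\oplus\R$ thus have linear widths $\delta_0\le\sqrt2\,\delta$ and $\delta_k\le2d_{k-1}(K)$ for $k\ge1$. For them, $W_0\le12W(K)$. Apply Theorem \ref{th:circle} to these vectors with $m\ge N$, and write $S(b)=(S'(b),\delta n(b))$.

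List the indices of $B_1,\dots,B_m$ in this order. Let $\Sigma_j$ be the sum of the first $j$ vectors $w_l$ of the list. Since $\Sigma_0=\Sigma_N=0$, we may extend $\Sigma_j$ periodically to $j\in\Z$. Let $N(b)=|B_1|+\dots+|B_b|$. By \eqref{eq:circle},
\begin{align*}
S'(b)=S'(0)+\Sigma_{N(b)},\qquad n(b)=n(0)+N(b)-bN/m .
\end{align*}
The integer $j(b)=\lfloor bN/m-n(0)\rfloor$ differs from $N(b)$ by at most $|n(b)|+1$. Consequently,
\begin{align*}
\|S'(0)+\Sigma_{j(b)}\|^2\le\bigl(\|S'(b)\|+\delta|n(b)|+\delta\bigr)^2\le3\|S(b)\|^2+3\delta^2 .
\end{align*}
As $b$ runs through $1,\dots,m$, the integer $j(b)$ meets every residue modulo $N$ at least $\lfloor m/N\rfloor\ge m/(2N)$ times. Hence
\begin{align*}
\frac1N\sum_{j=1}^N\|S'(0)+\Sigma_j\|^2\le CW(K).
\end{align*}
Choose $j_0$ for which the summand is smallest, and shift the list cyclically so that it starts after position $j_0$. The new partial sums are the $\Sigma_j-\Sigma_{j_0}$. Their mean square is at most four times the last average.\hfill$\square$

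\medskip
\noindent\textbf{Proof of Theorem \ref{th:main}} (a) Let $\nu$ be the distribution of $\xi-\E\xi$ with $\xi\in K$. By the strong law of large numbers, there is a sequence $v_1,v_2,\dots$ in $K$ whose empirical distributions converge weakly to $P^\xi$ and whose means converge to $\E\xi$. Order its first $N$ terms according to \eqref{eq:order}, and let $\Sigma_0=0,\Sigma_1,\dots,\Sigma_N=0$ be the centered partial sums. For $J$ uniform on $\{1,\dots,N\}$, the pair $(\Sigma_J,\Sigma_{J-1})$ is homogeneous and $\E\|\Sigma_J\|^2\le C_0W(K)$. Its difference converges in distribution to $\nu$ as $N\to\infty$. Lemma \ref{lem:limit} yields the assertion.

(b) We may assume that $K$ has positive diameter $\Delta$. We select points by the weak greedy rule used for reduced bases, see \cite{bin}. Choose $v_0\in K$. For $j\ge1$, as long as $d_{j-1}(K)>0$, choose $v_j\in K$ whose distance $\sigma_j$ from the affine hull of $v_0,\dots,v_{j-1}$ is at least $d_{j-1}(K)/2$. Then $\sigma_j\le\Delta$ and $\sum_j\sigma_j^2\ge W(K)/4$. Let $(u_j)$ be the Gram-Schmidt orthonormalization of $(v_j-v_0)_{j\ge1}$. Choose positive numbers with
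\begin{align}\label{eq:weights}
p_1\le\frac14,\qquad p_{j+1}\le\frac{p_j\sigma_j}{4\Delta},
\end{align}
and put $p_0=1-\sum_{j\ge1}p_j$. Let $\xi=v_j$ with probability $p_j$, and let $\nu$ be the distribution of $\xi-\E\xi$. By \eqref{eq:weights},
\begin{align*}
t_j:=\sum_{i>j}p_i\le\frac{p_j\sigma_j}{3\Delta}\le\frac{p_j}3 .
\end{align*}
The variable $Q_j=\langle\xi-v_0,u_j\rangle/\sigma_j$ equals $0$ if $\xi=v_i$ with $i<j$, equals $1$ if $\xi=v_j$, and is otherwise at most $\Delta/\sigma_j$ in absolute value. Hence $2p_j/3\le\E Q_j\le4p_j/3\le1/3$. With $m_j=-\E Q_j$, we have $\langle\xi-\E\xi,u_j\rangle/\sigma_j=Q_j+m_j$. This lies in $m_j+\Z$ except with probability at most $t_j\le|m_j|/2$. Lemma \ref{lem:lattice} gives both claims, because $3/(32\pi^2)>1/106$.

Finally, suppose that a number $R^2$ bounds the left-hand side of \eqref{eq:order}, for a suitable order, for all finite families in $K$. The argument for (a) then gives $\Var(Y_1)\le R^2$ for some homogeneous pair with the difference distribution from (b). So $R^2\ge W(K)/106$, which is the last assertion of Theorem \ref{th:order}.\hfill$\square$

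\medskip
\noindent\textbf{Proof of Theorem \ref{th:test}} (a) By Theorem \ref{th:main}(a), the joint distribution of $D_1,\dots,D_n$ also occurs under $\mathcal H_R$.

(b) Take $\nu$ from Theorem \ref{th:main}(b), with $p_1$ in \eqref{eq:weights} so small that $D\sim\nu$ satisfies $\E\|D\|^2\le R^2$. Let $\mathcal D$ be the set of distributions of $D_1$ under $\mathcal H_R$. Then $\nu\notin\mathcal D$. The pair $(D/2,-D/2)$ has centered marginals with variances at most $R^2$, and so it cannot be homogeneous. It is the required alternative.

Subtracting the common mean shows that $\mathcal D$ consists of the difference distributions of the homogeneous pairs with $\E\|Y_1\|^2\le R^2$. This set is convex, and it is weakly closed by Lemma \ref{lem:limit}. Hence there are finitely many bounded continuous functions whose vector of integrals under $\nu$ has positive distance from the corresponding vectors under $\mathcal D$. Separation in Euclidean space and rescaling give a continuous $f:H\to[0,1]$ with
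\begin{align*}
\int f\,\mathrm d\nu>\gamma:=\sup_{\nu'\in\mathcal D}\int f\,\mathrm d\nu' .
\end{align*}
Reject if $n^{-1}\sum_jf(D_j)>\gamma+\{\log(1/\alpha)/(2n)\}^{1/2}$. The level is $\alpha$ by Hoeffding's inequality, and the power tends to one by the law of large numbers.\hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{th:sample}} Let $\xi\sim\mu$. If $W(K)<\infty$, take a pair $(Y_1,Y_2)$ from Theorem \ref{th:main}(a) for $\xi-\E\xi$. Since it is homogeneous, there is a stationary Markov chain $(V_j)_{j\ge0}$ in which $(V_j,V_{j-1})$ is distributed as $(Y_1,Y_2)$. Put $\xi_j=V_j-V_{j-1}+\E\xi$. The centered sum of $\xi_1,\dots,\xi_n$ is $V_n-V_0$, and $\E\|V_n-V_0\|^2\le4\Var(Y_1)$. This proves \eqref{eq:sample}.

If $W(K)=\infty$, take $\xi$ from the proof of Theorem \ref{th:main}(b). Suppose that a sequence with marginal distributions $P^\xi$ has centered partial sums $\Sigma_n$ with $\sup_n\E\|\Sigma_n\|^2<\infty$. Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the sequence. The marginal distributions of $(\Sigma_J,\Sigma_{J-1})$ are within total variation distance $1/n$, and the difference is distributed as $\xi-\E\xi$. By Lemma \ref{lem:limit} this distribution is compatible, a contradiction.\hfill$\square$

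\medskip
\noindent\textbf{Proof of Theorem \ref{th:cp}} Suppose that $D=Y_1-Y_2$ for a homogeneous pair, and assume $b\neq0$. Consider the dyadic subintervals $I$ of $[0,T]$ with length $\ell\le1/(4\kappa)$. The Haar functions $u_I$, equal to $-\ell^{-1/2}$ on the left half of $I$ and to $\ell^{-1/2}$ on the right half, are orthonormal. With probability at least $1-\kappa\ell$ there is no jump in $I$, and then $\langle D,u_I\rangle=b\ell^{3/2}/4$. Thus Lemma \ref{lem:lattice} applies with
\begin{align*}
\sigma_I=\frac{|b|\ell^{1/2}}{8\kappa},\qquad m_I=2\kappa\ell\,\frac b{|b|}.
\end{align*}
Each dyadic generation contributes $b^2T/(64\kappa^2)$ to $\sum_I\sigma_I^2$. This contradicts the lemma, so $b=0$.

Next, $\langle D,1\rangle$ is an integrable difference of two identically distributed real variables. Clip both to $[-c,c]$. The difference of the clipped variables is centered and dominated by $|\langle D,1\rangle|$. Letting $c\to\infty$ gives $0=\E\langle D,1\rangle=\kappa T^2\E J_1/2$.

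Conversely, let $b=0$ and $\E J_1=0$. A centered distribution on $\R$ is a mixture of the point mass at zero and of centered distributions on two points $-x<0<y$. For such a distribution, let $U$ be uniform on $[0,x+y)$ and let $U'=U+y$ modulo $x+y$. Then $(U',U)$ is homogeneous, and $U'-U$ has the given two-point distribution. By mixing, $J_1$ is distributed as the difference of a homogeneous real pair. Take independent copies $(J_{l,1},J_{l,2})$ of this pair, independent of the Poisson process, and put $Y_i(t)=\sum_{l\le N(t)}J_{l,i}$ for $i=1,2$. The pair $(Y_1,Y_2)$ is homogeneous, and its difference is distributed as \eqref{eq:cp}.\hfill$\square$

\end{document}
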